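# One Regularizer for All Noise Levels: Moreau Scores Match Posterior Scores in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal-based generative modeling replaces the posterior score of a diffusion sampler by a Moreau score, which is computed by minimization. The two scores agree for Gaussian priors and differ in general. We show that in high dimension they can be made to agree for every log-concave prior, by changing the regularizer once.

To each such prior we attach an explicit quasiconvex function $G$. Take any rotationally invariant measurement matrix, of any rank, whose norm is at most a small power of the dimension $d$. Then the minimizer of the data misfit plus $G$ is within $O(d^{-c})$ of the posterior mean, in mean squared error per coordinate. The function $G$ depends on neither the matrix nor the noise level, and its weight is always one. It therefore gives the posterior score along the diffusion without a likelihood score.

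Among product priors, such a quasiconvex regularizer exists exactly for the log-concave ones. No convex regularizer works for the uniform prior on the cube, and no regularizer of any kind works for binary signals.

## 1. Introduction

Consider recovering a signal $X\in\mathbb R^d$, with prior $p\propto e^{-g}$, from
$$y=AX+\xi,\qquad \xi\sim\mathcal N(0,I).$$
The noise level is absorbed into $A$, and the data misfit is $f_y(x)=\frac12\|y-Ax\|^2$. Variational methods minimize $f_y$ plus a regularizer, and one regularizer serves every $A$. Bayesian methods integrate against the posterior, whose mean minimizes the mean squared error. Diffusion samplers need such a posterior mean at every noise level.

Zhang, Wang and Liu (2026) proposed proximal-based generative modeling (PGM), which replaces these posterior means by proximal points of $f_y+g$. They prove that the resulting Moreau score is exact for quadratic potentials. For convex potentials and noise variance $\lambda$, they bound the squared error by $2d/\lambda$. The mean square of the true score is itself at most $d/\lambda$. Their refined bound becomes small only as the likelihood becomes infinitely sharp.

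Known repairs use a different regularizer for each problem. Each Bayes denoiser is a proximal map (Gribonval, 2011), but for a non-Gaussian prior its regularizer changes with the noise level (Liang et al., 2026). Optimal penalties for random designs are chosen for a given noise level and spectrum (Celentano and Montanari, 2019; Tan et al., 2026). This leaves the question on which zero-shot proximal sampling depends:

*Does a prior have one regularizer whose minimizers are posterior means, simultaneously across noise levels and measurement operators?*

We give three results.

- **A universal regularizer.** Every log-concave prior, with arbitrary dependence between coordinates, has a quasiconvex regularizer that is asymptotically Bayes optimal across rotationally invariant problems, including underdetermined ones (Theorem 4.3).
- **Moreau–Gaussian equivalence beyond quadratics.** With this regularizer, the Moreau score matches the posterior score. The PGM iteration then reaches a prescribed KL error per coordinate in a number of steps independent of $d$ (Corollary 4.4).
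- **Matching obstructions.** Neither log-concavity nor the passage from convex to quasiconvex can be removed in general. The values of the regularizer on denoised signals are forced (Theorem 5.1).

## 2. Background

### 2.1 Scores and Denoisers

We index noise by its precision $t=1/\lambda$. Let $Z_t=X+\xi/\sqrt t$ have density $e^{-V_t}$. Tweedie's formula gives
$$D_t(z):=\mathbb E[X\mid Z_t=z]=z-\nabla V_t(z)/t,\qquad \nabla D_t(z)=t\operatorname{Cov}(X\mid Z_t=z).\tag{1}$$
Put $M_t=D_t(Z_t)$ and
$$e(t)=\mathbb E\|X-M_t\|^2,\qquad \rho(t)=\mathbb E\|M_t\|^2,\qquad k(t)=t\,e(t).$$
By (1), $k(t)=\mathbb E\operatorname{div}D_t(Z_t)$ is the number of *degrees of freedom* of the denoiser.

### 2.2 Moreau Scores

For a potential $U$, let $\operatorname{Prox}^\lambda_U(z)$ be a minimizer of $U(x)+\|x-z\|^2/(2\lambda)$. Ties are broken in any measurable way. The Moreau score of $U$ is $(\operatorname{Prox}^\lambda_U(z)-z)/\lambda$.

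At a single level, $D_t=\operatorname{Prox}^{1/t}_{\varphi_t}$ for Gribonval's regularizer
$$\varphi_t(x)=\sup_{z}\Big\{V_t(z)-\frac t2\|z-x\|^2\Big\}.\tag{2}$$
When $p$ is log-concave, $\varphi_t$ is convex and $k$ is nondecreasing (Lemma B.1).

## 3. The Degrees-of-Freedom Regularizer

### 3.1 Motivation: Denoised Signals Form a Cone

This subsection is heuristic. In high dimension, $M_t$ is nearly the projection of $Z_t$ onto a fixed sublevel set $K_t$ of $\varphi_t$. The residual $Z_t-M_t$ is normal to that set. Since $M_t$ is a conditional mean, the residual is also uncorrelated with $X-M_t$. So the ray from $X$ to $M_t$ is tangent to $K_t$. Seen from $X$, the set $K_t$ spans a cone of statistical dimension $k(t)$.

Least squares over such a cone lowers the residual sum of squares by about $k(t)$, whatever the noise level and spectrum. Charging exactly this amount makes all the cones tie. The tie is broken by the requirement that the solution lie in $K_t$ itself. This happens only at the level where the least-squares error equals the Bayes error.

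### 3.2 Construction

Let $a>0$ be a small universal constant. Set
$$\ell=d^a,\qquad \epsilon=\ell^{-120},\qquad \Delta=d^{3/4},\qquad \mathcal T=\{\epsilon+jd^{-1/8}:j=0,1,\dots\}\cap[\epsilon,2\ell].$$
For $t\in\mathcal T$, define
$$K_t=\Big\{x:\ \|x\|^2\le\rho(t)+\Delta,\quad \varphi_s(x)\le\mathbb E\varphi_s(M_s)+\Delta\ \text{ for all } s\in\mathcal T,\ s\ge t\Big\}.$$
The regularizer is
$$\boxed{\,G(x)=\tfrac12\min\{k(t):\ t\in\mathcal T,\ x\in K_t\}\,}\tag{3}$$
with $\min\emptyset=+\infty$. The *level* of $x$ is the least $t$ with $x\in K_t$.

For a centered log-concave prior, the sets $K_t$ are compact, convex and increasing in $t$. They contain $0$ by Jensen's inequality. Hence $G$ is lower semicontinuous and quasiconvex, and minimizing $f_y+G$ amounts to solving $|\mathcal T|$ convex programs.

### 3.3 Proximal Diffusion Sampling

The following is the variance-exploding PGM iteration at precisions $h,2h,\dots,Jh$. It uses $G$ in place of $g$, and an exact proximal step.

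> **Algorithm 1.** Input: $A$, $y$, a step $h>0$ and an integer $J$.
> 1. Draw $x_1\sim\mathcal N(0,I/h)$.
> 2. For $i=1,\dots,J-1$, draw $\xi_i\sim\mathcal N(0,I)$ and set
> $$x_{i+1}=\frac{1}{i+1}\Big(i\,x_i+\operatorname{Prox}^{1/(ih)}_{f_y+G}(x_i)+\xi_i/\sqrt h\Big).$$
> 3. Return $x_J$.

## 4. Theoretical Results

**Assumption 4.1 (Prior).** The density $p$ is log-concave, with mean zero and covariance $\Sigma\preceq I$.

Every log-concave density has this form after a translation and a dilation. Hard constraints and nonsmooth potentials are allowed.

**Assumption 4.2 (Measurements).** The matrix $A$ is independent of $(X,\xi)$. The law of $A^\top A$ is invariant under orthogonal conjugation, and $\|A\|^2\le d^a$ almost surely.

The number of rows, the rank and the singular values are otherwise arbitrary. Examples are denoising, random projections, and Gaussian matrices conditioned on the norm bound.

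**Theorem 4.3.** *There are universal constants $a,C>0$ with the following property. Let $p$ satisfy Assumption 4.1, and define $G$ by (3). For every $A$ satisfying Assumption 4.2, any measurable minimizer $\hat x$ of $f_y+G$ satisfies*
$$\frac1d\,\mathbb E\big\|\hat x-\mathbb E[X\mid A,y]\big\|^2\le Cd^{-a/5}.$$

Equivalently, the risk of $\hat x$ exceeds the Bayes risk by at most $Cd^{-a/5}$ per coordinate.

Let $\pi_\lambda$ be the posterior of $X$ given $(A,y)$, convolved with $\mathcal N(0,\lambda I)$.

**Corollary 4.4.** *Suppose Assumptions 4.1 and 4.2 hold, with $\|A\|^2\le d^a/2$.*

1. *If $\lambda\ge2d^{-a}$ and $z\sim\pi_\lambda$, then*
$$\frac1d\,\mathbb E\Big\|\nabla\log\pi_\lambda(z)-\frac{\operatorname{Prox}^\lambda_{f_y+G}(z)-z}{\lambda}\Big\|^2\le\frac{Cd^{-a/5}}{\lambda^2}.$$
2. *If $T=Jh\le d^a/2$, then the output of Algorithm 1 satisfies*
$$\frac1d\,\mathbb E\,\mathrm{KL}\big(\pi_{1/T}\,\big\|\,\mathrm{Law}(x_J\mid A,y)\big)\le\frac h2+CTd^{-a/5}.$$

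## 5. Examples and Obstructions

For the prior $\mathcal N(0,I)$, one has $\|M_t\|^2=k(t)+o(d)$. So $G$ agrees on denoised signals with the usual regularizer $\|x\|^2/2$, up to $o(d)$. Other priors show why the construction has its form.

Let $p=\mu^{\otimes d}$, where $\mu$ is a law on $\mathbb R$ with finite positive variance. Let $G_d$ be proper lower semicontinuous functions on $\mathbb R^d$. Call the sequence *consistent at $t$* if $x_t=\operatorname{Prox}^{1/t}_{G_d}(Z_t)$ exists and $\mathbb E\|x_t-M_t\|^2=o(d)$.

**Theorem 5.1.**

1. *A quasiconvex sequence consistent at every $t>0$ exists if and only if $\mu$ is log-concave.*
2. *Let $\mu$ be uniform on $[-1,1]$. For every $t$ and all sufficiently large $t'$, no convex sequence is consistent at both $t$ and $t'$.*
3. *Any sequence consistent at every $t>0$ satisfies*
$$\mathbb EG_d(x_t)-\mathbb EG_d(x_{t'})=\tfrac12\big(k(t)-k(t')\big)+o(d).$$
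*If $\mu$ is uniform on $\{-1,1\}$, no such sequence exists.*

The uniform prior in part 2 has a convex potential with compact domain, as the analysis of PGM assumes. Thus no choice of convex potential removes the score error in that setting.

## 6. Conclusion

In high dimension, the equivalence between Moreau regularization and Gaussian smoothing extends from Gaussian priors to all log-concave priors. The negative log-density must be replaced by a regularizer that counts degrees of freedom. One such function then gives posterior means and posterior scores across rotationally invariant inverse problems.

## Outline of Appendices

- Appendix A discusses related work and limitations.
- Appendix B constructs the cones.
- Appendix C compares least squares over a cone with least squares over a subspace.
- Appendices D and E compute the risk of $\hat x$ and the Bayes risk for well-conditioned matrices.
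- Appendix F treats all matrices and proves Theorem 4.3 and Corollary 4.4.
- Appendix G proves Theorem 5.1.

## A. Limitations and Future Works

### A.1 Further Related Works

The closest results are those of Advani and Ganguli (2016), Celentano and Montanari (2019), and Tan et al. (2026). They study optimal convex penalties for product priors, with a penalty chosen for each problem. Liu (2026) and Liang et al. (2026) study common regularizers that reproduce denoisers exactly, at every input. We ask for agreement on typical inputs in high dimension, which admits non-Gaussian priors.

Several ingredients have precedents.

- The charge of one unit of squared residual per degree of freedom is the minimal penalty of Birgé and Massart (2007). For Gaussian priors it appears in MacKay (1992).
- Statistical dimension is due to Amelunxen et al. (2014).
- Lemma C.1 adapts the face-by-face argument of McCoy and Tropp (2014). It is related to the results on linear images of randomly rotated cones in Amelunxen et al. (2017).
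- Appendix E is an area argument in the style of Montanari and Tse (2006) and Barbier et al. (2016). Its function $\Psi$ plays the role of the replica potential studied by Li et al. (2022).

### A.2 Limitations

The exponent $a$ is very small, and we make no claim at practical dimensions. We do not treat structured operators such as masks, the learning of $G$, or splitting approximations to the proximal step.

The sampling guarantee is in KL divergence per coordinate, as in Montanari and Wu (2023). It does not imply closeness in total variation or Wasserstein distance.

## B. Geometry of Denoised Signals

### B.1 Conventions and Quoted Results

In Appendices B–F, $C$ and $c$ denote positive constants independent of $a$, and $\delta$ denotes a quantity of the form $C\ell^Cd^{-c}$. All three may change between lines. Only finitely many instances occur, so we can fix $a$ small enough that every $\delta$ is at most $\epsilon$ for large $d$.

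We write $\alpha\approx\beta$ if $|\alpha-\beta|\le\delta d$ for scalars, and $u\approx v$ if $\|u-v\|^2\le\delta d$ for vectors.

An event is *likely* if it fails with probability at most $C\ell^Cd^{-1/4}$. Since $|\mathcal T|\le3\ell d^{1/8}$, likely events indexed by $t\in\mathcal T$ hold simultaneously with probability at least $1-\delta$.

We always have $\|\hat x\|^2\le\operatorname{tr}\Sigma+\Delta$. So Theorem 4.3 is immediate if $d$ is bounded or $\operatorname{tr}\Sigma\le d/\ell$. From now on, $d$ is large and $\operatorname{tr}\Sigma>d/\ell$.

We use four published results.

- **(P1)** Under Assumption 4.1, $\operatorname{Var}F(X)\le C\log d\;\mathbb E\|\nabla F(X)\|^2$ (Klartag, 2023). By tensorization, the same holds for $(X,\xi)$.
- **(P2)** The mutual information $\iota(t)$ between $X$ and $Z_t$ satisfies $\iota'=e/2$ (Guo et al., 2005). Also $e'(t)=-\mathbb E\operatorname{tr}\big(\operatorname{Cov}(X\mid Z_t)^2\big)$ (Payaró and Palomar, 2009).
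- **(P3)** A function on $SO(d)$ that is $1$-Lipschitz for the Frobenius norm has variance at most $C/d$ under Haar measure (Meckes, 2019, Chapter 5).
- **(P4)** The singular values of an $n\times j$ standard Gaussian matrix, $n\ge j$, lie within $\sqrt j+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). Let $\Gamma$ be an $n\times d$ standard Gaussian matrix, and let $\mathcal C$ be a closed convex cone with projection $\Pi_{\mathcal C}$. With probability at least $1-e^{-s^2/2}$ (Gordon, 1988),
$$\|\Gamma v\|\ge\big(\sqrt{n-1}-\mathbb E\|\Pi_{\mathcal C}\xi\|-s\big)\|v\|\quad\text{for all }v\in\mathcal C.$$

### B.2 Properties of the Denoisers

**Lemma B.1.** *The function $\varphi_t$ is closed and convex, and $\nabla V_t(z)$ is a subgradient at $D_t(z)$. Moreover,*
$$0\le k'\le d,\qquad -\frac dt\le e'\le0,\qquad k(t)\le\frac{dt}{1+t},\qquad \rho(t)^2\le C\log d\,\operatorname{tr}\Sigma\;k(t).\tag{4}$$
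*Finally, $k(t)\ge d\,\ell^{-122}$ for $t\ge\epsilon$.*

*Proof.* By Prékopa's theorem, $V_t$ is convex. With (1), this gives $0\preceq\nabla^2V_t\preceq tI$ and $0\preceq\nabla D_t\preceq I$.

Rewrite (2) as $\varphi_t(x)=\sup_v\{V_t(x+v)-t\|v\|^2/2\}$. This is a supremum of continuous convex functions of $x$. The objective is concave in $v$, and at $x=D_t(z)$ it is maximized by $v=\nabla V_t(z)/t$. Freezing this $v$ gives the subgradient claim and
$$\varphi_t(D_t(z))=V_t(z)-\|\nabla V_t(z)\|^2/(2t).\tag{5}$$

The first two bounds in (4) follow from (P2), $\operatorname{Cov}(X\mid Z_t)\preceq I/t$ and $e\le d$. The third follows by comparison with the estimator $tZ_t/(1+t)$.

For the fourth, let $\bar D(x)=\mathbb E D_t(x+\xi/\sqrt t)$. Then $\bar D(X)$ is centered and $\rho(t)=\mathbb E\langle X,\bar D(X)\rangle$. By (P1),
$$\mathbb E\|\bar D(X)\|^2\le C\log d\;\mathbb E\|\nabla D_t(Z_t)\|_F^2\le C\log d\;k(t).$$
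Now apply Cauchy–Schwarz.

One of the two terms in $\operatorname{tr}\Sigma=\rho(t)+k(t)/t$ is at least $\operatorname{tr}\Sigma/2$. Hence $k(t)\ge\operatorname{tr}\Sigma\cdot\min\{t/2,\,c/\log d\}$, which gives the last claim. ∎

Fix $t\in\mathcal T$. Split the noise as $\xi=u+w$, where
$$u=\sqrt t\,(M_t-X),\qquad w=\nabla V_t(Z_t)/\sqrt t.$$
The vector $w$ is a function of $Z_t$, and $\mathbb E[u\mid Z_t]=0$. Therefore
$$\mathbb E\langle u,w\rangle=0,\qquad \mathbb E\|u\|^2=\sqrt t\,\mathbb E\langle X,w\rangle=-\sqrt t\,\mathbb E\langle X,u\rangle=k(t).\tag{6}$$

**Lemma B.2.** *It is likely that $M_t\in K_t$ and that each of*
$$\|X\|^2,\quad \|\xi\|^2,\quad \|M_t\|^2,\quad \|u\|^2,\quad \langle u,w\rangle,\quad \sqrt t\langle X,w\rangle,\quad \sqrt t\langle X,u\rangle,\quad \varphi_t(M_t)$$
*is within $\Delta$ of its mean.*

*Proof.* The vectors $X,\xi,M_t,u,w$ are $C\ell^C$-Lipschitz functions of $(X,\xi)$, and their second moments are at most $d$. The gradient of (5) at $Z_t$ is $\nabla D_t\nabla V_t$, whose norm is at most $\sqrt t\|w\|$. By (P1), every listed variable has variance at most $C\ell^Cd\log d$. By Chebyshev's inequality, each deviates by more than $\Delta$ with probability at most $C\ell^Cd^{-1/2}\log d$.

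For $s\ge t$, realize $Z_t$ as $Z_s$ plus independent noise. Then $M_t=\mathbb E[M_s\mid Z_t]$, and Jensen's inequality gives
$$\mathbb E\big(\varphi_s(M_t)-\mathbb E\varphi_s(M_s)\big)_+^2\le\operatorname{Var}\varphi_s(M_s).$$
The left side depends only on the law of $M_t$. Markov's inequality and a union bound over $s\in\mathcal T$ finish the proof. ∎

The variance bound for $\|X\|^2$ also gives $\mathbb E\|\hat x-X\|^4\le Cd^2$. Events of probability $\delta$ therefore contribute at most $\delta d$ to the risks below.

### B.3 The Cone at Level $t$

Put $\theta=d^{-1/8}$ and $X'=(1+\theta)X$. Let $\mathcal C_t$ be the closed convex cone generated by $K_t-X'$. It depends only on $X$. The small shift of the apex absorbs the slack $\Delta$.

**Lemma B.3.** *It is likely that $\Pi_{\mathcal C_t}\xi\approx u$.*

*Proof.* Work on the event of Lemma B.2. For $x\in K_t$, the subgradient inequality gives
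$$\sqrt t\langle w,x-M_t\rangle\le\varphi_t(x)-\varphi_t(M_t)\le2\Delta.$$
By (6) and the lower bound on $k(t)$,
$$\sqrt t\langle w,x-X'\rangle\le2\Delta+\langle w,u\rangle-\theta\sqrt t\langle w,X\rangle\le3\Delta-\theta\big(k(t)-\Delta\big)\le0.$$
Thus $w$ lies in the polar cone $\mathcal C_t^\circ$. Also $u-\theta\sqrt tX=\sqrt t(M_t-X')\in\mathcal C_t$.

Use Moreau's decomposition $\xi=\xi_1+\xi_2$, where $\xi_1=\Pi_{\mathcal C_t}\xi$, $\xi_2\in\mathcal C_t^\circ$ and $\xi_1\perp\xi_2$. Since $\xi_1-u=w-\xi_2$,
$$\|\xi_1-u\|^2=\langle\xi_1,w\rangle-\langle u,w\rangle+\langle u,\xi_2\rangle\le\Delta+\theta\sqrt t\,\|X\|\|\xi\|\le\delta d.\qquad∎$$

## C. Least Squares over Cones

Fix a deterministic symmetric matrix $\Lambda$ with $\epsilon I\preceq\Lambda\preceq2\ell I$. Let $O$ be Haar orthogonal and $\zeta$ standard Gaussian, with $X,O,\zeta$ independent. Consider the observation $Y=\Lambda^{1/2}OX+\zeta$, and put
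$$H=O^\top\Lambda O,\qquad b=O^\top\Lambda^{1/2}\zeta,\qquad q(v)=\langle v,Hv\rangle-2\langle b,v\rangle.$$
Twice the data misfit at $x$ is $q(x-X)$, up to a term independent of $x$.

For a closed convex cone $\mathcal C$, let $v_{\mathcal C}$ minimize $q$ on $\mathcal C$. The optimality conditions give
$$q(v_{\mathcal C})=-\langle v_{\mathcal C},Hv_{\mathcal C}\rangle,\qquad q(v)\ge q(v_{\mathcal C})+\epsilon\|v-v_{\mathcal C}\|^2\quad(v\in\mathcal C).\tag{7}$$
Write $q_\eta=q+\eta\|\cdot\|^2$. Let $E_j$ be the span of the first $j$ coordinate vectors.

**Lemma C.1.** *For every closed convex cone $\mathcal C$ there is a random $N\in\{0,\dots,d\}$, independent of $(O,\zeta)$ and with law depending only on $\mathcal C$, such that the following hold.*

1. *The direction $v_{\mathcal C}/\|v_{\mathcal C}\|$ has the law of $\Pi_{\mathcal C}\xi/\|\Pi_{\mathcal C}\xi\|$, where $0/0=0$.*
2. *The vector $Ov_{\mathcal C}$ has the law of $Ov_{E_N}$.*
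3. *For all real $\eta$ and $s$,*
$$\mathbb P\Big(\langle v,(H+\eta I)v\rangle>0\text{ on }\mathcal C\setminus\{0\},\ \ \inf_{\mathcal C}q_\eta<s\Big)\le\mathbb P\Big(\inf_{E_N}q_\eta<s\Big).$$

*Proof.* First let $\mathcal C$ be polyhedral. Let $F$ be a face with span $E$, and put $r_E=b-Hv_E\in E^\perp$. The minimizer $v_{\mathcal C}$ lies in the relative interior of $F$ exactly when
$$v_E\in\operatorname{relint}F\quad\text{and}\quad r_E\in\mathcal C^\circ\cap E^\perp.\tag{8}$$
In that case $v_{\mathcal C}=v_E$. Given $O$, the map $b\mapsto(v_E,r_E)$ is a linear bijection. So each of these vectors is almost surely nonzero, unless its space is trivial.

Replace $O$ by $OQ$, where $Q$ is an independent Haar element of $O(E)\times O(E^\perp)$. This preserves the law of $(O,\zeta)$. It sends $(v_E,r_E)$ to $(Q^\top v_E,Q^\top r_E)$ and fixes $Ov_E$. Hence, given $Ov_E$, the directions of $v_E$ and $r_E$ are independent and uniform.

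It follows that (8) is independent of $Ov_E$, and that its probability $\nu_F$ does not depend on $\Lambda$. Given (8), the direction of $v_E$ is uniform in $F$. The law of $Ov_E$ depends on $E$ only through its dimension. Set $\mathbb P(N=j)=\sum_{\dim F=j}\nu_F$. Summing over faces proves part 2, and comparison with $\Lambda=I$ proves part 1.

On the event in part 3, $q_\eta$ attains its minimum on $\mathcal C$, in the relative interior of some face $F$. The minimizer is a stationary point $v$ of $q_\eta$ on $E$, and the pair $(v,\,b-(H+\eta I)v)$ satisfies (8). Given $O$, the vector $b$ has a density. So, almost surely, a stationary point exists only if the compression of $H+\eta I$ to $E$ is invertible, and it is then unique.

The substitution $O\mapsto OQ$ preserves this invertibility and the stationary value, and it rotates the pair as before. The face $F$ therefore contributes at most $\nu_F\,\mathbb P(\inf_Eq_\eta<s)$. Summing over faces proves part 3.

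For general $\mathcal C$, take increasing polyhedral subcones with dense union. Pass to a subsequence along which the laws of $N$ converge. The minimizers converge by (7). Their directions converge too, because $v_{\mathcal C}=0$ forces all the approximating minimizers to vanish. The infima of $q_\eta$ decrease to $\inf_{\mathcal C}q_\eta$. All three parts pass to the limit. ∎

Let $H_j$ be the leading $j\times j$ block of $H$. Let $P_j$ be $H_j^{-1}$ padded with zeros. For deterministic $B$ with $0\preceq B\preceq2\ell I$, put $B_O=O^\top BO$ and
$$R_B(j)=\mathbb E\operatorname{tr}(P_jB_O),\qquad \Phi_\Lambda(j)=\mathbb E\log\det H_j.$$
Both vanish at $j=0$. Extend them to $[0,d]$ by linear interpolation. Note that $R_\Lambda(j)=j$.

**Lemma C.2.**

1. *The variable $\langle v_{E_j},B_Ov_{E_j}\rangle$ has mean $R_B(j)$ and variance at most $C\ell^Cd$.*
2. *The slopes of $R_B$ lie in $[0,2\ell/\epsilon]$. The slopes of $R_I$ are at least $1/(2\ell)$.*
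3. *The function $\Phi_\Lambda$ is concave, with slopes in $[\log\epsilon,\log2\ell]$. If $\log\tau$ is a supergradient at $\kappa\in(0,d)$, then $R_I(\kappa)\approx\kappa/\tau$.*

*Proof.* Given $O$, the vector $v_{E_j}=P_jb$ has law $\mathcal N(0,P_j)$. The quadratic form has conditional mean $\operatorname{tr}(P_jB_O)$ and conditional variance at most $C\ell^Cd$. The maps $O\mapsto P_j$ and $O\mapsto B_O$ are $C\ell^C$-Lipschitz in Frobenius norm. By (P3),
$$\operatorname{Var}\operatorname{tr}(P_jB_O)\le C\ell^C,\qquad \operatorname{Var}(P_j)_{11}\le C\ell^C/d.$$
Here (P3) applies on $O(d)$ because both functions are unchanged when a column of $O$ changes sign. This proves part 1.

The matrix $H^{1/2}P_jH^{1/2}$ is the orthogonal projection onto $H^{1/2}E_j$. Hence $P_j-P_{j-1}=H^{-1/2}zz^\top H^{-1/2}$ for a unit vector $z$. This proves part 2.

By Cramer's rule and exchangeability of coordinates,
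$$\log\tau_j:=\Phi_\Lambda(j)-\Phi_\Lambda(j-1)=-\mathbb E\log(P_j)_{11},\qquad R_I(j)=j\,\mathbb E(P_j)_{11}.$$
The entry $(P_j)_{11}$ is nondecreasing in $j$ and lies in $[1/(2\ell),1/\epsilon]$. This gives concavity and the slope bounds. The variance bound gives $R_I(j)\approx j/\tau_j$. Any $\tau$ as in part 3 lies between values $\tau_j$ with $|j-\kappa|\le1$, so part 2 completes the proof. ∎

The function $k$ is continuous and nondecreasing, with values in $(0,d)$. By part 3 and the intermediate value theorem for monotone graphs, there is $t_*=t_*(\Lambda)\in[\epsilon,2\ell]$ such that $\log t_*$ is a supergradient of $\Phi_\Lambda$ at $k_*:=k(t_*)$. Then
$$R_I(k_*)\approx k_*/t_*=e(t_*).\tag{9}$$

## D. Risk for Well-Conditioned Matrices

For $t\in\mathcal T$, write $v_t=v_{\mathcal C_t}$ and $r(t)=R_I(k(t))$. Apply Lemma C.1 conditionally on $X$, and call the resulting dimension $N_t$.

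**Lemma D.1.** *For each $t\in\mathcal T$ and each fixed $B$, it is likely that $N_t\approx k(t)$ and*
$$\langle v_t,B_Ov_t\rangle\approx R_B(k(t)),\qquad \|v_t\|^2\approx r(t),\qquad q(v_t)\approx-k(t),\tag{10}$$
$$\|X+v_t\|^2\approx\rho(t)+\big(\sqrt{r(t)}-\sqrt{e(t)}\big)^2,\tag{11}$$
$$\operatorname{dist}(X+v_t,K_t)\le\big|\sqrt{r(t)}-\sqrt{e(t)}\big|+\delta\sqrt d.\tag{12}$$

*Proof.* Lemma C.1(2) with $\Lambda=I$ shows that $\|\Pi_{\mathcal C_t}\xi\|^2$ has the law of a chi-square variable with $N_t$ degrees of freedom. Such a variable is likely within $\Delta$ of $N_t$. By Lemmas B.2 and B.3, it is also likely $\approx k(t)$. Hence $N_t\approx k(t)$ is likely. Now (10) follows from (7), Lemma C.1(2) and Lemma C.2, applied with $B$, $I$ and $\Lambda$.

Let $\omega$ be the direction of $\Pi_{\mathcal C_t}\xi$. By Lemmas B.1–B.3, it is likely that $\|\omega-u/\sqrt{k(t)}\|\le\delta$. Since $X+u/\sqrt t=M_t\in K_t$, Lemma B.2 and (6) then give
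$$\operatorname{dist}\big(X+\sqrt{e(t)}\,\omega,\,K_t\big)\le\delta\sqrt d,\qquad \big|\langle X,\omega\rangle+\sqrt{e(t)}\big|\le\delta\sqrt d.$$
These statements involve only $(X,\omega)$. By Lemma C.1(1), they remain likely when $\omega$ is the direction of $v_t$. In that case $v_t\approx\sqrt{r(t)}\,\omega$ by (10). This proves (12). It also proves (11), because $\|X\|^2\approx\rho(t)+e(t)$. ∎

The estimator $\hat x$ minimizes $\mathcal F(x)=q(x-X)+2G(x)$.

**Proposition D.2.** *With probability at least $1-\delta$, we have $\min\mathcal F\le\delta d$. Moreover,*
$$\mathbb E\langle\hat x-X,B_O(\hat x-X)\rangle\approx R_B(k_*).$$

*Proof.* Work on the event that Lemma D.1 holds at every level and $\|X\|^2,\|\zeta\|^2\le d+\Delta$. On any ball about $0$ of radius $C\ell^C\sqrt d$, the function $q$ is then $C\ell^C\sqrt d$-Lipschitz.

Choose $t_0\in\mathcal T$ within $d^{-1/8}$ of $t_*$. By (4), (9) and Lemma C.2(2), $r(t_0)\approx e(t_0)$. By (12), some $x\in K_{t_0}$ satisfies $x-X\approx v_{t_0}$. By (10),
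$$\mathcal F(x)\le q(v_{t_0})+k(t_0)+\delta d\le\delta d.$$

Now let $t$ be the level of $\hat x$. Then $\hat x-X'\in\mathcal C_t$, so (7) and (10) give
$$\delta d\ge\mathcal F(\hat x)\approx q(\hat x-X')-q(v_t)\ge\epsilon\|\hat x-X'-v_t\|^2.$$
Thus $\hat x-X\approx v_t$. Since $\|\hat x\|^2\le\rho(t)+\Delta$, equation (11) forces $r(t)\approx e(t)$. Subtracting (9) gives
$$\big[R_I(k(t))-R_I(k_*)\big]+\big[e(t_*)-e(t)\big]\approx0.$$
The two brackets have the same sign, so each is $\approx0$. By Lemma C.2(2), $k(t)\approx k_*$ and hence $R_B(k(t))\approx R_B(k_*)$. The claim follows from (10). ∎

## E. The Bayes Risk

Let $m=\mathbb E[X\mid O,Y]$ and $\operatorname{mmse}_B(\Lambda)=\mathbb E\langle X-m,B_O(X-m)\rangle$.

**Proposition E.1.** *If $\epsilon I\preceq\Lambda\preceq(\ell+1)I$, then $\operatorname{mmse}_I(\Lambda)\ge e(t_*)-\delta d$.*

*Proof.* For any $\Lambda$ between $\epsilon I$ and $2\ell I$, let $\mathcal I(\Lambda)$ be the mutual information between $X$ and $Y$ given $O$. Define
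$$\Psi(\Lambda)=\max_{\kappa\in[0,d]}\ \min_{t\in[\epsilon,2\ell]}\big\{\Phi_\Lambda(\kappa)-\kappa\log t+2\iota(t)\big\},\qquad \Theta=\Psi-2\mathcal I.$$
The expression in braces is concave in $\kappa$. By (P2), its derivative in $\log t$ is $k(t)-\kappa$, which is nondecreasing. So $(k_*,t_*)$ is a saddle point. For $\Lambda=sI$, we have $\Phi_\Lambda(\kappa)=\kappa\log s$ and $t_*=s$. Hence $\Theta(sI)=0$.

Let $h>0$ and $0\preceq B\preceq2\ell I$, with $\Lambda+hB\preceq2\ell I$. Keep $\kappa=k_*(\Lambda)$ and use $\log(1+x)\ge x-x^2$ for $x\ge0$. This gives
$$\Psi(\Lambda+hB)-\Psi(\Lambda)\ge\Phi_{\Lambda+hB}(k_*)-\Phi_\Lambda(k_*)\ge hR_B(k_*)-C\ell^Ch^2d.$$
Passing from $\Lambda$ to $\Lambda+hB$ is equivalent to also observing $\sqrt hB^{1/2}OX$ in fresh standard Gaussian noise. The chain rule and the Gaussian maximum-entropy bound give
$$2\mathcal I(\Lambda+hB)-2\mathcal I(\Lambda)\le h\operatorname{mmse}_B(\Lambda).$$
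Therefore
$$\Theta(\Lambda+hB)-\Theta(\Lambda)\ge h\big(R_B(k_*)-\operatorname{mmse}_B(\Lambda)\big)-C\ell^Ch^2d.\tag{13}$$

The posterior mean minimizes every positive semidefinite quadratic loss. By Proposition D.2, the bracket in (13) is at least $-\delta d$, uniformly in $\Lambda$ and $B$.

Sum (13) over $d$ equal steps from $\epsilon I$ to $\Lambda$, with $h=1/d$ and $B=\Lambda-\epsilon I$. This gives $\Theta(\Lambda)\ge-\delta d$. Summing from $\Lambda$ to $2\ell I$ in the same way gives $\Theta(\Lambda)\le\delta d$. So $|\Theta|\le\delta d$ on the whole range.

Finally, apply (13) with $B=I$ and $h$ equal to the square root of this $\delta$. It gives $R_I(k_*)-\operatorname{mmse}_I(\Lambda)\le\delta d$. Conclude by (9). ∎

## F. Proofs of Theorem 4.3 and Corollary 4.4

### F.1 Proof of Theorem 4.3

Condition on the spectrum of $A^\top A$. We may then write $A^\top A=O^\top\Lambda_0O$, with $0\preceq\Lambda_0\preceq\ell I$.

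For the analysis only, append the observation $\sqrt\epsilon X+\xi'$ with fresh standard Gaussian noise. The augmented problem has $H=A^\top A+\epsilon I$ and $b=A^\top\xi+\sqrt\epsilon\,\xi'$. It is distributed as the problem of Appendix C with $\Lambda=\Lambda_0+\epsilon I$. Below, $q$, $\mathcal F$, $v_t$, $r$ and $t_*$ refer to the augmented problem, while $\hat x$ is the original estimator.

Extra data cannot increase the Bayes risk. By Proposition E.1 and the Pythagorean identity for conditional means, it suffices to prove that, with probability at least $1-\delta$,
$$\|\hat x-X\|^2\le e(t_*)+Cd\,\ell^{-1/5}.\tag{14}$$
We intersect all likely events below over $t\in\mathcal T$.

It is likely that $\|X\|^2,\|\xi'\|^2\le d+\Delta$. Up to additive constants, the original and augmented objectives then differ by at most $C\sqrt\epsilon\,d=C\ell^{-60}d$ on the domain of $G$. By Proposition D.2, $\mathcal F(\hat x)\le C\ell^{-60}d$.

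Let $t$ be the level of $\hat x$, and put $\hat v=\hat x-X'$. Then $\|\hat v\|\le3\sqrt d$. Both $\hat v$ and $v_t$ lie in the convex set
$$S_t=\{v\in\mathcal C_t:\ q(v)\le-k(t)+C\ell^{-60}d\}.$$
Set $\eta=\ell^{-50}$ and $\bar k=\max\{k(t),k_*\}$. Let $R^+$ denote the function $R_I$ for the matrix $\Lambda+\eta I$.

**Step 1: $R^+(\bar k)\le10d$.** We have
$$\inf_{E_j}q_\eta=-\langle b_{1:j},(H_j+\eta I)^{-1}b_{1:j}\rangle.$$
This has mean $-j+\eta R^+(j)$. By the proof of Lemma C.2(1), its variance is at most $C\ell^Cd$. By Lemma C.1(3) and $N_t\approx k(t)$, it is likely that
$$\inf_{\mathcal C_t}q_\eta\ge-k(t)+\eta R^+(k(t))-\delta d.$$
Evaluating $q_\eta$ at $\hat v$ gives $R^+(k(t))\le\|\hat v\|^2+C\ell^{-10}d\le10d$. Also $R^+(k_*)\le R_I(k_*)\le10d$ by (9).

The bound $R^+(\bar k)\le10d$ is a deterministic condition on $t$. We need only consider levels that satisfy it.

**Step 2: the case $\bar k\le d/\ell$.** By (4), both $\rho(t)$ and $\rho(t_*)$ are at most $Cd(\log d/\ell)^{1/2}$. Then (14) follows from $\|\hat x\|^2\le\rho(t)+\Delta$ and $\|X\|^2\approx e(t_*)+\rho(t_*)$.

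In the remaining case, (4) gives $d/\ell<\bar k\le d-d/(3\ell)$. Put $j=\lfloor\bar k\rfloor$ and $n=j+\lceil\ell^{-5}d\rceil\le d$.

**Step 3: $\Lambda$ has at least $n$ eigenvalues $\ge\ell^{-10}$.** Suppose not. Then $\Lambda+\eta I\preceq2\ell P+2\ell^{-10}I$ for an orthogonal projection $P$ of rank $n$.

Realize $OE_j$ as the range of a $d\times j$ standard Gaussian matrix $\Gamma$. Let $\Gamma_1$ be its $n\times j$ block along the range of $P$. Then
$$R^+(j)=\mathbb E\operatorname{tr}\big[(\Gamma^\top(\Lambda+\eta I)\Gamma)^{-1}\,\Gamma^\top\Gamma\big].$$
With probability at least $1/2$,
$$cd\ell^{-2}I\preceq\Gamma^\top\Gamma\preceq9dI,\qquad \Gamma_1^\top\Gamma_1\succeq cd\ell^{-10}I,\qquad \operatorname{tr}(\Gamma_1^\top\Gamma_1)^{-1}\ge\frac{cj}{n-j}\ge c\ell^4.$$
The first two statements follow from (P4) with $s=d^{1/4}$. The third holds because each diagonal entry of the inverse is the reciprocal of a $\chi^2_{n-j+1}$ variable.

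On this event, $\Gamma^\top(\Lambda+\eta I)\Gamma\preceq C\ell\,\Gamma_1^\top\Gamma_1$. Hence $R^+(j)\ge cd\ell$, which contradicts Step 1.

**Step 4: curvature on the cone.** By Step 3, $H\succeq\ell^{-10}\Pi$, where $\Pi$ projects onto a uniform $n$-dimensional subspace independent of $X$. Realize this subspace as the row space of an $n\times d$ standard Gaussian matrix $\Gamma_2$. Then $\|\Pi v\|\ge\|\Gamma_2v\|/\|\Gamma_2\|$.

The function $\xi\mapsto\|\Pi_{\mathcal C_t}\xi\|$ is $1$-Lipschitz. By Gaussian concentration and Lemmas B.2 and B.3, it is likely that its conditional mean given $X$ is at most $\sqrt{k(t)}+\delta\sqrt d$. Since $N_t\approx k(t)$, the same bound is likely for the cone $E_{N_t}$.

Now $\sqrt{n-1}-\sqrt{k(t)}\ge c\ell^{-5}\sqrt d$. By (P4), it is likely that $\|\Pi v\|\ge c\ell^{-5}\|v\|$ on both cones. Therefore
$$\langle v,Hv\rangle\ge\ell^{-21}\|v\|^2\quad\text{on }\mathcal C_t\text{ and on }E_{N_t}.\tag{15}$$

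**Step 5: $S_t$ has small diameter.** For a scalar $\gamma\ge\ell^{-21}$,
$$\frac1{\gamma\pm\eta}=\frac1\gamma\mp\frac\eta{\gamma^2}+\frac{\eta^2}{\gamma^2(\gamma\pm\eta)}\le\frac{1+2\ell^{-58}}{\gamma}\mp\frac\eta{\gamma^2}.$$
Apply this to the eigenvalues of the compression of $H$ to $E=E_{N_t}$. By (15) and Lemma C.2, it is likely that
$$\inf_Eq_{\pm\eta}\ge-(1+2\ell^{-58})\langle v_E,Hv_E\rangle\pm\eta\|v_E\|^2\ge-k(t)\pm\eta\,r(t)-3\ell^{-58}d.$$
By (15) and Lemma C.1(3), the same lower bounds are likely for $\inf_{\mathcal C_t}q_{\pm\eta}$. Hence every $v\in S_t$ satisfies
$$\big|\|v\|^2-r(t)\big|\le C\ell^{-8}d.\tag{16}$$
Apply (16) to $\hat v$, $v_t$ and their midpoint. The parallelogram law gives $\|\hat v-v_t\|^2\le C\ell^{-8}d$.

**Step 6: conclusion.** Since $\|\hat x\|^2\le\rho(t)+\Delta$, Step 5 gives $\|X+v_t\|^2\le\rho(t)+C\ell^{-4}d$. By (11), $r(t)\le e(t)+C\ell^{-2}d$.

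If $t\ge t_*$, then $e(t)\le e(t_*)$. If $t<t_*$, then $r(t)\le R_I(k_*)\approx e(t_*)$. In both cases $r(t)\le e(t_*)+C\ell^{-2}d$. Together with (16) for $\hat v\approx\hat x-X$, this proves (14). ∎

### F.2 Proof of Corollary 4.4

For part 1, write $z=X+\sqrt\lambda\,\xi'$. Append $z/\sqrt\lambda$ to the observation $y$. The stacked matrix has Gram matrix $A^\top A+I/\lambda$, so it satisfies Assumption 4.2. Its estimator is $\operatorname{Prox}^\lambda_{f_y+G}(z)$. By Tweedie's formula, its posterior mean is $z+\lambda\nabla\log\pi_\lambda(z)$. Apply Theorem 4.3.

For part 2, let $Y_t=tX+W_t$, where $W$ is an independent Brownian motion. Let $m_t=\mathbb E[X\mid A,y,Y_t]$. Given $(A,y)$, the process $Y$ has drift $m_t$ in its own filtration, and $Y_T/T\sim\pi_{1/T}$.

The variables $ih\,x_i$ of Algorithm 1 are the values at times $ih$ of another process with unit diffusion. As a function of the path, its drift is $0$ on $[0,h]$. On $[ih,(i+1)h]$ its drift is
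$$\hat m_i=\operatorname{Prox}^{1/(ih)}_{f_y+G}\big(Y_{ih}/(ih)\big).$$
By Girsanov's theorem and data processing, twice the expected KL divergence is at most
$$\int_0^h\mathbb E\|m_t\|^2dt+\sum_{i=1}^{J-1}\int_{ih}^{(i+1)h}\mathbb E\|m_t-\hat m_i\|^2dt.$$
The process $m_t$ is a martingale, so
$$\mathbb E\|m_t-\hat m_i\|^2=\mathbb E\|m_t\|^2-\mathbb E\|m_{ih}\|^2+\mathbb E\|m_{ih}-\hat m_i\|^2.$$
Bound $\mathbb E\|m_t\|^2$ by its value at the right endpoint of each interval. These terms telescope to at most $h\,\mathbb E\|X\|^2\le hd$. By part 1, the remaining terms total at most $CTd^{1-a/5}$. ∎

## G. Proof of Theorem 5.1

For a product prior, the denoiser acts coordinatewise. In parts 1 and 2, the symbols $Z_t$, $D_t$ and $s_t=V_t'$ refer to one coordinate. Couplings are applied independently to each coordinate.

**Part 1.** Sufficiency is Theorem 4.3 with $A=\sqrt tI$, after a translation and a dilation.

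For necessity, suppose $V_t$ is not convex. Then $s_t$ is strictly decreasing on some interval, and by (1), $D_t$ is strictly increasing there. Obtain $\tilde Z_t$ from $Z_t$ by resampling it conditionally within this interval whenever it falls there. The pair is exchangeable, so
$$\mathbb E\big[s_t(Z_t)\big(D_t(\tilde Z_t)-D_t(Z_t)\big)\big]=-\tfrac12\mathbb E\big[\big(s_t(Z_t)-s_t(\tilde Z_t)\big)\big(D_t(Z_t)-D_t(\tilde Z_t)\big)\big]>0.$$
Let $z,\tilde z$ be the resulting vectors, and let $x,\tilde x$ be their proximal points. By consistency and the law of large numbers, with probability tending to one,
$$\langle z-x,\tilde x-x\rangle>0\quad\text{and}\quad\langle\tilde z-\tilde x,x-\tilde x\rangle>0.$$
By symmetry, assume $G_d(\tilde x)\le G_d(x)$. Move $x$ slightly toward $\tilde x$. This does not increase the quasiconvex function $G_d$, and it strictly decreases $\|z-x\|$. That contradicts the optimality of $x$.

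So $\mu*\mathcal N(0,1/t)$ is log-concave for every $t$. Its weak limit $\mu$ is log-concave too.

**Part 2.** If $G_d$ is convex, then $t(z-x)\in\partial G_d(x)$ for $x=\operatorname{Prox}^{1/t}_{G_d}(z)$. Monotonicity of $\partial G_d$ and consistency give, for every coupling,
$$\mathbb E[s_t(Z_t)M_{t'}]+\mathbb E[s_{t'}(Z_{t'})M_t]\le\mathbb E[s_t(Z_t)M_t]+\mathbb E[s_{t'}(Z_{t'})M_{t'}].\tag{17}$$
The first term on the right equals $\mathbb E[s_t(Z_t)X]$, with $X$ and $Z_t$ coupled as in Section 2.1. By integration by parts, the second equals $\mathbb ED_{t'}'(Z_{t'})\le1$.

Use the increasing coupling of $Z_t$ and $Z_{t'}$, and let $t'\to\infty$. Then $M_{t'}\to X^\uparrow$ in $L^2$, where $X^\uparrow$ is uniform on $[-1,1]$ and is an increasing function of $Z_t$. Also $M_t=\psi_{t'}(Z_{t'})$ for an increasing function $\psi_{t'}$ with values in $[-1,1]$. Differentiating the density of $Z_{t'}$ gives
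$$\mathbb E[s_{t'}(Z_{t'})M_t]=\tfrac12\mathbb E\big[\psi_{t'}(1+\xi/\sqrt{t'})-\psi_{t'}(-1+\xi/\sqrt{t'})\big]\longrightarrow1.$$
The limit holds because the quantiles of the two arguments tend to $1$ and $0$, while $D_t(\pm\infty)=\pm1$.

If (17) held for arbitrarily large $t'$, we would get $\mathbb E[s_t(Z_t)X^\uparrow]\le\mathbb E[s_t(Z_t)X]$. But $s_t$ is strictly increasing, since truncation strictly reduces the variance of a Gaussian. The pair $(X,Z_t)$ has a density, so it is not the increasing coupling. The strict rearrangement inequality gives a contradiction.

**Part 3.** Let
$$F(t)=\mathbb E\Big[G_d(x_t)+\tfrac12\|\xi-\sqrt t\,(x_t-X)\|^2\Big]$$
be the expected optimal value. It is finite, because the existence of a proximal point bounds $G_d$ below by a quadratic.

The identities (6) and the bound $k\le d$ hold for every prior. Use $x_t$ as a competitor at precision $t'$, with the same $(X,\xi)$. Consistency gives
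$$F(t')\le F(t)+\tfrac12\big(\sqrt{t'/t}-1\big)^2k(t)+o(d).$$
Chain this inequality over $n$ geometric steps from $t$ to $t'$. The result is $F(t')\le F(t)+O(d/n)+o(d)$. Let $d\to\infty$ and then $n\to\infty$, and exchange $t$ and $t'$. We obtain $F(t')=F(t)+o(d)$. The first claim follows, because
$$F(t)=\mathbb EG_d(x_t)+\tfrac12\big(d-k(t)\big)+o(d).$$

Now let $\mu$ be uniform on $\{-1,1\}$. Couple the two levels by $Z_{t'}=\operatorname{sign}(Z_t)+\xi'/\sqrt{t'}$, with fresh noise $\xi'$. Use $x_{t'}$ as a competitor at precision $t$. Since $F(t)=F(t')+o(d)$,
$$d-k(t')\le t\,\mathbb E\|Z_t-D_{t'}(Z_{t'})\|^2+o(d).$$
Divide by $d$, let $d\to\infty$, and then let $t'\to\infty$. The binary denoising error decays exponentially, so $k(t')/d\to0$. For one coordinate we obtain
$$1\le t\,\mathbb E\big(Z_t-\operatorname{sign}Z_t\big)^2<t\,\mathbb E(Z_t-X)^2=1,$$
which is a contradiction. ∎
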